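# Optimal Discretized Learning Automata for the Non-Linear Stochastic Proportional Polling Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a discretized Learning Automaton (LA) can solve the Non-linear Stochastic Proportional Polling (NSPP) problem. The automaton keeps its $n$ polling probabilities on a grid of resolution $M$, moves at most one grid unit per poll, and has $K$ auxiliary memory states. For $n\ge4$, the smallest worst-case root mean squared error is of exact order $M^{-1}(1+\sqrt{M\ln M}/K)^{1/(n-1)}$. Thus the error $M^{-1/2}$ of the usual random-walk design, which is optimal for two actions, can be beaten by a power of $M$ with no auxiliary memory. Moreover, order $\sqrt{M\ln M}$ memory states are necessary and sufficient to reach the accuracy of the grid itself. The optimal error is attained after polynomially many polls from any initial state. For three actions, the same law holds up to logarithmic factors once $K$ exceeds a constant.**

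Keywords: *Learning Automata, Discretized Learning, Proportional Polling, Finite Memory, Two-timescale Learning*.

## I. Introduction

A Learning Automaton (LA) draws actions from a probability vector and revises that vector according to the responses of an unknown environment. Since Tsetlin [4], a basic question in the field has been how well such a device can perform with finitely many states. A *discretized* LA [5], [6] restricts the action probabilities to multiples of $1/M$ and changes them in small steps. The resolution $M$ then determines both its size and its learning step.

The Non-linear Stochastic Proportional Polling (NSPP) problem comes from the work of Papadimitriou and co-authors on shared communication media [2], [3]. It has three features:

- Only the binary response of the polled action is observed.
- The reward probability of each action is an unknown decreasing function of its polling probability.
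- Each action should be polled in proportion to its reward probability.

Yazidi, Hammer and Leslie [1] gave a two-timescale solution, in which a fast process estimates the reward probabilities while a slow process moves the polling vector. They proposed the design of a discretized LA as an open direction. We ask for the best such design. How small can the error be at resolution $M$, and how much fast-timescale memory does it take?

Let $\mathcal E_n(M,K)$ be the least worst-case long-run root mean squared error of a discretized LA with $n$ actions and $K$ auxiliary states. Theorems 1 and 2 show that, for $n\ge4$ and all $K\ge1$,

$$
\mathcal E_n(M,K)=\Theta\big(\phi(M,K)\big),\qquad 
\phi(M,K)=\frac1M\left(1+\frac{\sqrt{M\ln M}}{K}\right)^{1/(n-1)}. \tag{1}
$$

The contribution has three parts:

1) We construct an LA whose only state is its polling vector and whose error is $O(M^{-1}(M\ln M)^{1/(2n-2)})$. Up to logarithms, this is $M^{-5/6}$ for four actions and $M^{-7/8}$ for five.
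2) We attain (1) for every memory size, in polynomial time. About $\frac12\log_2M$ auxiliary bits give error $O(1/M)$. This is half of what is needed to store a single reward estimate at the resolution of the grid.
3) We prove a matching lower bound for all discretized LA, including the logarithmic factor.

Section II reviews earlier work, and Section III defines the problem. Section IV constructs and analyzes the automaton. Section V proves the lower bound, and Section VI concludes.

## II. Preliminaries

The schemes in [2], [3] poll in proportion to running estimates of the reward probabilities. The scheme in [1] converges almost surely, under decreasing step sizes, to a slightly perturbed solution. All of them store real numbers. Granmo and Oommen [7] use a hierarchy of discretized automata for the related problem of equalizing reward probabilities, and prove convergence as the resolution grows. These works do not determine the best accuracy at a given resolution. Conventional schemes with constant step $1/M$ fluctuate on the scale $M^{-1/2}$ [8], as does the random walk in Section IV-A when used alone.

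The closest sharp results concern finite-memory inference from independent samples. Hellman and Cover [9] solved binary hypothesis testing. For estimating the bias of a coin with $N$ states, Samaniego [10] attained mean squared error $O(1/N)$, and Leighton and Rivest [11] proved the worst-case lower bound $\Omega(1/N)$. Berg, Ordentlich and Shayevitz [12] attained this order deterministically with a chain of small testers. See [13] for a survey and [14] for recent work on streaming mean estimation.

The bound in [11] applies to two-action polling through the constant rewards $p_1=a+(1-a)q$ and $p_2=1-(1-a)q$, which can be simulated with a coin of bias $q$. It gives $\mathcal E_2(M,K)=\Omega((MK)^{-1/2})$. Two actions therefore require order $M$ auxiliary states to reach grid accuracy, while by (1) four or more actions require far fewer.

Polling adds two difficulties to these inference problems. The unknown objects are functions, observable only at the current polling vector. In addition, that vector must move slowly, so carrying information from one place to another costs states.

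We borrow several ideas. Our counter tests and the flow argument in Section V descend from [9], and the use of testers as components follows [12]. Recovering a number from its least significant digit upward is familiar from Kitaev's phase estimation [15]. Recomputing values instead of storing them is standard in space-bounded computation [16]. The placement of states on the grid is in the spirit of circuit layout [17] and uses the routing theorem of Alon, Chung and Graham [18].

## III. Problem formulation

### A. Formulation of the discretized NSPP problem

Fix $n\ge3$, $a\in(0,1)$ and $L>0$, and put $d=n-1$. An *environment* consists of non-increasing $L$-Lipschitz functions $p_1,\dots,p_n:[0,1]\to[a,1]$. Let $\Delta$ be the probability simplex. A poll with vector $x\in\Delta$ draws action $i$ with probability $x_i$ and rewards it with probability $p_i(x_i)$. The target $x^*$ satisfies

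$$
x_i^*=\frac{p_i(x_i^*)}{\sum_jp_j(x_j^*)},\qquad 1\le i\le n. \tag{2}
$$

Let $\Delta_M=\{x\in\Delta:Mx\in\mathbb Z^n\}$. An *$(M,K)$-automaton* has a state set $S\subseteq\Delta_M\times\{1,\dots,K\}$ and an initial state. In each state it polls with the first component $x$. It then draws its next state by a time-invariant rule that depends on the state, the action and the response. The vector $x$ either stays fixed or changes by $(e_i-e_j)/M$ for some $i\ne j$.

With $\|\cdot\|$ the Euclidean norm, the *error* of the automaton is

$$
\lim_{T\to\infty}\Big(\frac1T\sum_{t=1}^TE\|x(t)-x^*\|^2\Big)^{1/2}.
$$

The quantity $\mathcal E_n(M,K)$ is the infimum over automata of the supremum of the error over environments. Automata may depend on $n,a,L$. All constants depend only on $n,a,L$, and $M$ is assumed large in terms of these.

### B. Characterization of the solution

Put $\alpha=a/(4n)$ and $g_i(u)=\ln u-\ln p_i(u)$. Fix an integer $B\ge1/\alpha+L/a$. The first assertion below is essentially Lemma 1 of [1].

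**Lemma 1.** *Equation (2) has a unique solution, at which all $g_i(x_i^*)$ equal a common value $\lambda^*$. Moreover, $x_i^*\ge4\alpha$, and the difference quotients of $g_i$ on $[\alpha,1]$ lie in $[1,B]$.*

*Proof.* Brouwer's theorem gives a solution. Any solution has $x_i^*\ge a/n$ and equalizes the $g_i$. Of two distinct solutions, each would exceed the other in some coordinate, which is impossible because the $g_i$ are strictly increasing. Finally, $\ln u$ has slope in $[1,1/\alpha]$, and $-\ln p_i$ has difference quotients in $[0,L/a]$. □

## IV. A discretized LA solution to proportional polling

### A. Details of the discretized LA solution

Let $m$ be the least power of two with $m^2\ge8(n+1)M\ln M$, and put $R=m/M$. Then $mR=MR^2=\Theta(\ln M)$.

The automaton alternates between a *search mode*, which comes within $R$ of $x^*$, and a *refinement mode*, which computes a better point and stays there. At each step, independently of everything else, it leaves search mode with probability $\theta_1$ and refinement mode with probability $\theta_2$. A change of mode leaves $x$ unchanged. We choose $\theta_1,\theta_2$ in the proof of Theorem 1.

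*a) Search mode:* Let $\mathcal X=\{x\in\Delta_M:\min_ix_i\ge\alpha\}$. When action $i$ is rewarded, the automaton transfers one grid unit from $j$ to $i$ with probability $\alpha x_j/x_i$, for each $j\ne i$. These probabilities sum to at most one. Otherwise it stays, and it also stays if the move would leave $\mathcal X$.

*b) Windows:* On entering refinement mode, the automaton rounds the first $d$ coordinates of $x$ down to multiples of $\lfloor m/(2n)\rfloor/M$, and gives the remainder to the last coordinate. This defines a *centre* $c$ with $|c_i-x_i|\le R/2$ for all $i$. If some $c_i<2\alpha$, the automaton waits for the next change of mode. Otherwise it walks to $c$. This walk needs only one memory value, since all points on the way round to the same centre.

Call $c$ *good* if $|c_i-x_i^*|\le R$ for all $i$. With $U=8B$, define

$$
G_i(w)=\frac{g_i(c_i+Rw)-\lambda^*}{R}\quad(|w|\le U),\qquad w_i^*=\frac{x_i^*-c_i}{R}.
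$$

The difference quotients of $G_i$ lie in $[1,B]$. At a good centre,

$$
|w_i^*|\le1,\qquad G_i(w_i^*)=0,\qquad \sum_iw_i^*=0. \tag{3}
$$

*c) Tests:* A *level* is a multiple of $1/m$ in $[-U,U)$. For a half-open dyadic interval $I\subseteq[-U,U)$ with $1/m\le|I|\le1$, let $G_i(I)$ be the average of $G_i$ over the levels in $I$.

A *test* specifies two actions $i,j$, possibly equal, and two such intervals $I,I'$. It also specifies a threshold $\zeta$ with $|\zeta|\le16B^2$ and a tolerance $\tau\in[m^{-2},1]$, subject to

$$
\max(|I|,|I'|)\log_2(1/\tau)\le2. \tag{4}
$$

Write $Z=G_i(I)-G_j(I')$. The test answers "high" or "low". It is *wrong* if it answers high when $Z<\zeta-\tau$, or low when $Z>\zeta+\tau$. Its *load function* is

$$
\frac1\tau\left(\frac{\mathbf 1_I}{|I|}+\frac{\mathbf 1_{I'}}{|I'|}\right).
$$

This function measures the space that the test needs at each level.

*d) Programs:* A *program* is a finite acyclic decision graph, with tests at its inner nodes and distinct outputs at its sinks. Its *load* is the supremum of the sum of the load functions of all its nodes.

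We describe programs using registers. A node is a position in the description together with the register contents held there. Hence arithmetic between tests is free, the loads of consecutive parts add, and holding an $r$-valued register during a part multiplies its load by at most $r$. If wrong answers put a value outside its stated range, it is replaced by an arbitrary value in that range.

After reaching $c$, the automaton runs the program of Proposition 2 in the manner of Proposition 3.

### B. Remark: The size of the window

The proofs below balance two costs. Crossing a window takes about $m$ states. Reliably detecting a difference of order $m/M$ in reward probabilities takes about $(M/m)\ln M$ states. These agree when $m\approx\sqrt{M\ln M}$.

A window then offers about $Km^d$ states, and each possible output uses about $m$ of them. This leaves room for $Km^{d-1}$ outputs, whose spacing is (1) when $K\le m$. The main task is to fit the entire computation into the same space.

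### C. Convergence proofs

**Proposition 1.** *There is a point $x^\circ\in\mathcal X$ that the uninterrupted search walk hits in expected time $O(M^n)$ from any start. Started at $x^\circ$, the walk is within $R/2$ of $x^*$ at any given time with probability $1-O(M^{-2})$.*

*Proof.* A permitted transfer from $j$ to $i$ has probability $\alpha x_jp_i(x_i)\ge\alpha^2a$. The transition matrix $P$ therefore satisfies detailed balance for

$$
\pi(x)\propto\prod_i\psi_i(x_i),\qquad \frac{\psi_i(u+1/M)}{\psi_i(u)}=\frac{p_i(u)}{u+1/M}. \tag{5}
$$

Let $x^\circ$ maximize $\pi$. For $x\ne x^\circ$, choose $i,j$ with $x_i<x_i^\circ$ and $x_j>x_j^\circ$, and put $v=(e_i-e_j)/M$. The ratios in (5) decrease in $u$, so

$$
\frac{\pi(x+v)}{\pi(x)}\ge\frac{\pi(x^\circ)}{\pi(x^\circ-v)}\ge1.
$$

Thus a path of at most $M$ moves leads from $x$ to $x^\circ$ without decreasing $\pi$.

Give each edge the conductance $\pi(x)P(x,x')$. The expected number of visits to $x$ before hitting $x^\circ$ is at most $\pi(x)$ times the effective resistance between these points [19, Ch. 9]. The path bounds this product by $M/(\alpha^2a)$. Summing over $x$ proves the first claim.

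The logarithm of the ratio in (5) is $-g_i(u)+O(1/M)$. Hence $\ln\pi(x)=\text{const}-M\Phi(x)+O(1)$, where

$$
\Phi(x)=\sum_i\int_{x_i^*}^{x_i}(g_i(u)-\lambda^*)\,du\in\left[\tfrac12\|x-x^*\|^2,\ \tfrac B2\|x-x^*\|^2\right].
$$

Reversibility, and comparison of $x^\circ$ with a grid point nearest to $x^*$, give

$$
P^t(x^\circ,x)\le\frac{\pi(x)}{\pi(x^\circ)}=O\big(e^{-M\|x-x^*\|^2/2}\big).
$$

The sum over $\|x-x^*\|>R/2$ is $O(M^de^{-MR^2/8})=O(M^{-2})$. □

**Proposition 2.** *There is a constant $C_0\ge1$ with the following property. For every integer $J\ge1$ with $C_02^J\le m$, there is a program with outputs $y\in(2^{-J}\mathbb Z\cap[-1,1])^d$ and load at most*

$$
W(J)=\begin{cases}C_02^{dJ},&d\ge3,\\ C_0J^64^J,&d=2.\end{cases}
$$

*At a good centre, if no answer is wrong, then $|y_i-w_i^*|\le2^{-J}$ for all $i\le d$.*

*Proof.* Lemma 3 in Appendix A provides, for each $i$ and each $1\le j\le J$, a program of load $O(j^54^j)$ that estimates $w_i^*$ within $2^{-j-1}$. Its output lies in $[-1,1]$. We call these programs in stages $j=J,J-1,\dots,1$, treating $i=1,\dots,d$ in each stage.

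In stage $J$, round the estimate to the nearest multiple of $2^{-J}$. This defines $y_i$, with the required accuracy. Keep only $y_i$ modulo $2^{3-J}$.

At the start of stage $j<J$, the program holds $y_i$ modulo $2^{2-j}$. The new estimate is within $2^{-j-1}+2^{-J}\le2^{-j}$ of $y_i$. This is less than half the modulus, so the estimate and the residue determine $y_i$. Keep only $y_i$ modulo $2^{3-j}$. After stage 1 the modulus is 4, and $y_i$ is known.

During stage $j$ the residues take at most $2^{d(J-j+3)}$ values. The total load is therefore

$$
O\Big(2^{dJ}\sum_{j=1}^Jj^52^{-(d-2)j}\Big),
$$

which gives both cases. □

**Proposition 3.** *There is a constant $Q_0$ with the following property. Let $K'\le m$ be a positive integer, and let $J$ be as in Proposition 2 with*

$$
2Q_0W(J)\le K'm^{d-1}. \tag{6}
$$

*Then the program can be run, starting at $c$, by an automaton that makes unit moves, stays within $O(R)$ of $c$, and has $O(K')$ states at each grid point. If $c$ is good, it reaches an absorbing state in expected time $M^{O(1)}$. With probability at least $1-M^{-3}$, that state is within $O(R2^{-J})$ of $x^*$.*

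*Proof.* Write grid points as $c+z/M$, where $z\in\mathbb Z^n$ and $\sum_sz_s=0$.

*Step 1: Assigning space to the tests.* For each ordered pair $(i,r)$ of distinct actions, fix a third action $l$. An *$(i,r)$-rail at level $w$* is a path of $m$ grid points on which $z_i=mw$ and $z_r$ runs through $0,\dots,m-1$. The coordinates other than $z_i,z_r,z_l$ are fixed in $\{0,\dots,m-1\}$, and $z_l$ makes the sum zero. There are $m^{d-2}$ such rails at each level, and all $(i,r)$-rails are disjoint. Take $K'$ copies of each.

Consider a test. Choose a reference action $r\notin\{i,j\}$, and let $Q$ be the power of two in $[Q_0/\tau,2Q_0/\tau)$. Split $I$ into $\min(Q,m|I|)$ equal pieces. List the pieces in bit-reversed (van der Corput) order, repeating the list if necessary to obtain $Q$ entries. For the $q$th entry, the test requests an $(i,r)$-rail at some level $w_q$ in that piece. In the same way it requests $(j,r)$-rails at levels $w_q'\in I'$.

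Spread each request uniformly over the levels of its piece. The total demand from all tests on any level is then at most $2Q_0W(J)/m\le K'm^{d-2}$. By the integrality of bipartite flows, every request can be given its own copy of a rail.

Whatever levels are assigned, for every $k\le Q$,

$$
\Big|\sum_{q\le k}G_i(w_q)-kG_i(I)\Big|\le B|I|(1+\log_2Q)\le B(4+\log_2Q_0). \tag{7}
$$

Indeed, an aligned block of $2^e$ entries has one level in each of the $2^e$ equal parts of $I$, so it contributes an error of at most $B|I|$. An initial segment of one period is a union of at most $1+\log_2Q$ such blocks. If the list is repeated, its pieces are single levels, and complete periods contribute no error. The last inequality in (7) follows from (4). The same bound holds for $I'$.

*Step 2: Executing a test.* Arrange the rails in the order $w_1,w_1',w_2,w_2',\dots$, and number their states $1,\dots,N$, where $N=2Qm$. The automaton performs a birth-and-death walk on these states, starting at $Qm$. It answers low on exiting at $0$ and high on exiting at $N+1$. Step 3 supplies the connections between rails.

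On a rail for $I$, a reward for $r$ causes an upward move with probability $x_i^2/(1+e^{R\zeta})$. A reward for $i$ causes a downward move with probability $x_r^2e^{R\zeta}/(1+e^{R\zeta})$. The ratio of the upward to the downward transition probability is

$$
\frac{x_ip_r(x_r)}{x_rp_i(x_i)}e^{-R\zeta}=\exp\big(g_i(x_i)-g_r(x_r)-R\zeta\big).
$$

On a rail for $I'$, a reward for $j$ causes an upward move with probability $x_r^2$, and a reward for $r$ causes a downward move with probability $x_j^2$. The ratio is $\exp(g_r(x_r)-g_j(x_j))$. All these transition probabilities are bounded below by a positive constant.

Let $S_k$ be the sum of the logarithms of the first $k$ ratios, with $S_0=0$. The reference terms cancel over the $q$th pair of rails, which therefore contributes

$$
mR\big(G_i(w_q)-G_j(w_q')-\zeta\big).
$$

At a good centre, each state contributes $O(R)$. Together with (7), this gives

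$$
|S_k-\beta k|\le H\quad(0\le k\le N),\qquad \beta=\tfrac12R(Z-\zeta),\qquad H=C_1mR\ln Q_0, \tag{8}
$$

where $C_1$ does not depend on $Q_0\ge2$.

The walk exits at $0$ with probability $\sum_{k=Qm}^Ne^{-S_k}/\sum_{k=0}^Ne^{-S_k}$. A wrong answer requires $|Z-\zeta|>\tau$, so by (8) its probability is at most

$$
Ne^{2H-|\beta|Qm}\le4Q_0m^3\exp\big(mR(2C_1\ln Q_0-Q_0/2)\big).
$$

Fix $Q_0$ so large that this is at most $M^{-n-3}$. Each load function has integral at least 2, so the program has at most $UW(J)\le M^n$ tests. With probability at least $1-M^{-3}$, no answer is wrong.

To bound the duration, suppose that $\beta\ge0$; the other case is symmetric. After an upward move from state $k$, the walk exits without returning to $k$ with probability

$$
\frac{e^{-S_k}}{\sum_{k'=k}^Ne^{-S_{k'}}}\ge\frac{e^{-2H}}N.
$$

The expected number of steps on the rails is thus $O(N^2e^{2H})=M^{O(1)}$.

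*Step 3: Connecting the parts.* Represent output $y$ by an absorbing state with $my_s\le z_s<my_s+m2^{-J}$ for $s\le d$. Distribute the outputs sharing $(y_2,\dots,y_d)$ evenly among the $(m2^{-J})^{d-1}$ available lines of direction $e_1-e_n$. By (6), each line receives $O(1+2^{dJ}/m^{d-1})=O(K')$ outputs. If no answer is wrong, the state reached is within $O(R2^{-J})$ of $x^*$.

A *wire* is a sequence of new states along a grid path, which the automaton follows regardless of the responses. We need wires in both directions between consecutive rails, from the exits of each test to its successors, and from $c$ to the first test. When several wires have the same destination, order them and let each except the last end at the first state of the next. Each rail copy and each output then carries $O(1)$ wire ends.

Bring all wire ends to the plane $z_1=0$ as follows. From an output, follow its line. From an $(i,r)$-rail, follow the rail to $z_r=0$, and then, if $r\ne1$, follow the line of direction $e_r-e_1$. Distinct $(i,r)$-rails use distinct lines. This takes $O(K')$ states per grid point. It leaves $O(K')$ ends at each point of a box of side $O(m)$ in the coordinates $z_2,\dots,z_d$.

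By König's edge-colouring theorem, the required connections split into $O(K')$ partial permutations of this box. Every permutation of a grid of fixed dimension and side $O(m)$ can be performed in $O(m)$ rounds of disjoint swaps between neighbours [18]. Trace these swaps while increasing $z_1$ by one per round, and then return straight to $z_1=0$. Each permutation uses each grid point $O(1)$ times.

Altogether we have used $O(K')$ states per point, all within $O(R)$ of $c$. The total length of the wires is polynomial in $M$, so the expected running time remains polynomial. □

**Theorem 1.** *Let $n\ge3$. There are constants $\kappa$ and $K_0$, with $K_0=1$ when $n\ge4$, such that for every $K\ge K_0$ some $(M,K)$-automaton satisfies*

$$
\Big(\frac1T\sum_{t=1}^TE\|x(t)-x^*\|^2\Big)^{1/2}=
\begin{cases}O(\phi(M,K)),&n\ge4,\\ O(\phi(M,K)\ln^3M),&n=3,\end{cases}
$$

*for every environment, every initial state and every $T\ge M^\kappa$.*

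*Proof.* Install Proposition 3 at every centre with $\min_ic_i\ge2\alpha$. All these states lie in $\mathcal X$, and each grid point is within $O(R)$ of only $O(1)$ centres. The complete automaton therefore has at most $K_1K'$ states per point, for a constant $K_1$.

Suppose that $K\ge K_1$. Put $K'=\min(m,\lfloor K/K_1\rfloor)$, and take the largest $J$ allowed by Propositions 2 and 3. For $d\ge3$,

$$
R2^{-J}=O\Big(\frac mM(K'm^{d-1})^{-1/d}\Big)=O(\phi(M,K)).
$$

For $d=2$ there is an additional factor $O(J^3)=O(\ln^3M)$.

Let $T_0=M^{O(1)}$ bound the expected times in Propositions 1 and 3, including the walk to the centre. Set $\theta_1=1/(M^2T_0)$ and $\theta_2=\theta_1/M^2$.

A *cycle* is a search period followed by a refinement period. The search ends before hitting $x^\circ$ with probability at most $\theta_1T_0=M^{-2}$. By Propositions 1 and 3, with conditional probability $1-O(M^{-2})$ given the past, the centre is good and the uninterrupted refinement would end within $O(R2^{-J})$ of $x^*$. This event is independent of the length of the refinement period.

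The expected number of steps in a cycle at which $x$ is not this close to $x^*$ is therefore at most

$$
\theta_1^{-1}+T_0+O(M^{-2})\theta_2^{-1}=O(M^{-2}\theta_2^{-1}).
$$

On average, at most $1+\theta_2T$ cycles begin by time $T$, and an initial refinement period lasts $\theta_2^{-1}$ steps. For $T\ge M^2/\theta_2$, the expected fraction of such steps is thus $O(M^{-2})$. Since $\|x-x^*\|^2\le2$ and $\phi\ge1/M$, the bound follows.

For $n=3$, take $K_0=K_1$. For $n\ge4$, Appendix B covers the remaining case $K<K_1$. □

Because the initial state is arbitrary, the guarantee applies afresh after any change of environment.

## V. Optimality of the solution

We show that a typical target needs about $\sqrt{M\ln M}$ states that it cannot share with other targets. The first step is a weighted form of the flow argument in [9].

**Lemma 2.** *Let $Y\subset\Delta$ be finite. For $z\in Y$, let $P_z$ be an irreducible transition matrix on $S$ with stationary law $\pi_z$, and suppose that*

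$$
P_z(s,s')\le e^{\Lambda\|z-z'\|}P_{z'}(s,s')\qquad\text{for all }z,z',s,s'. \tag{9}
$$

*Fix $y\in Y$ and $s_1\in S$. Put $r_z=\|z-y\|$ and*

$$
F_j(s)=\sum_{z\in Y}r_z^2e^{-2\Lambda(j-1)r_z}\frac{\pi_z(s)}{\pi_y(s)}.
$$

*Then $S$ can be enumerated as $s_1,s_2,\dots$ so that, for each $j\ge2$, $F_j(s_j)\le F_1(s_1)$ and $s_j$ has a transition into $\{s_1,\dots,s_{j-1}\}$.*

*Proof.* Suppose that $A=\{s_1,\dots,s_j\}\ne S$ has been chosen. Since $F_j$ is non-increasing in $j$, we have $F_j\le F_1(s_1)$ on $A$. Stationarity and irreducibility give

$$
f_z:=\sum_{s\notin A}\pi_z(s)P_z(s,A)=\sum_{s\in A}\pi_z(s)P_z(s,A^c)>0.
$$

Applying (9) to each expression for $f_z$,

$$
\begin{aligned}
\sum_{s\notin A}F_{j+1}(s)\pi_y(s)P_y(s,A)
&\le\sum_zr_z^2e^{-(2j-1)\Lambda r_z}f_z\\
&\le\sum_{s\in A}F_j(s)\pi_y(s)P_y(s,A^c)\le F_1(s_1)f_y.
\end{aligned}
$$

The weights $\pi_y(s)P_y(s,A)$ on the left sum to $f_y$. Some state of positive weight can therefore serve as $s_{j+1}$. □

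**Theorem 2.** *For $n\ge3$ and all $K\ge1$, $\mathcal E_n(M,K)=\Omega(\phi(M,K))$. This holds even if the reward functions are known to be linear and strictly decreasing.*

*Proof.* Let $Y_0\subset\Delta$ be the $d$-dimensional ball of radius $r_0=(1-a)/(8n)$ about the uniform vector. For $y\in Y_0$, define

$$
p_i^y(u)=\frac{1+a}2\,ny_i-\min\Big(L,\frac{1-a}8\Big)(u-y_i).
$$

This environment has target $y$, and its values lie in $[a+\frac{1-a}4,1-\frac{1-a}4]$. Also $|p_i^y(u)-p_i^z(u)|\le(n+1)\|y-z\|$. The transition matrices of any automaton therefore satisfy (9) with $\Lambda=4(n+1)/(1-a)$.

Suppose that an automaton with initial state $s_0$ has error less than $\epsilon$ for every $y\in Y_0$. Write $x(s)$ for the polling vector of state $s$. Some targets are at distance $\Omega(1/M)$ from the grid, so $\epsilon=\Omega(1/M)$. Since $\phi(M,K)\le M^{-2/3}$, we may assume that $\epsilon\le M^{-2/3}$.

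Choose an $8\epsilon$-separated set $Y\subset Y_0$ of size $\Omega(\epsilon^{-d})$, all of whose points are at distance at least $r_0/2$ from $x(s_0)$. Discard the unreachable states, and add a jump to $s_0$ with a small probability at every step. The chains become irreducible and still satisfy (9). As the jump probability tends to zero, their stationary laws tend to the original long-run laws. We may thus assume that

$$
\sum_s\pi_y(s)\|x(s)-y\|^2\le\epsilon^2\qquad(y\in Y).
$$

The sets $S_y=\{s:\|x(s)-y\|<4\epsilon\}$ are disjoint, and $\pi_y(S_y)\ge15/16$. On $S_y$ we have $\|x(s)-z\|\ge\|y-z\|/2$ for all $z\in Y$. Hence

$$
\sum_{y,z\in Y}\|y-z\|^2\pi_z(S_y)\le4\epsilon^2|Y|.
$$

For $y$ in a subset $Y'$ containing at least half of $Y$, the sum over $z$ is at most $8\epsilon^2$. For each such $y$, some $s_1\in S_y$ has $F_1(s_1)\le9\epsilon^2$.

Let $h=\sqrt2/M$ be the length of a move, and put $k=\lfloor\sqrt{M\ln M/(36\Lambda)}\rfloor$. Then $k\le|Y|\le|S|$. Let $A_y$ consist of the first $k$ states given by Lemma 2.

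By induction, $\|x(s_j)-y\|\le4\epsilon+(j-1)h$ for $j\le k$. Indeed, this distance is less than $r_0/2$, so none of the chosen states is $s_0$, and every transition into them is an ordinary move. Lemma 2 also gives, for $s\in A_y$ and $z\in Y\setminus\{y\}$,

$$
\frac{\pi_z(s)}{\pi_y(s)}\le\chi(\|y-z\|),\qquad \chi(r)=\frac{9\epsilon^2}{r^2}e^{2\Lambda kr}. \tag{10}
$$

Suppose that $s\in A_y\cap A_z$ for distinct $y,z\in Y'$. Then

$$
8\epsilon\le\|y-z\|\le8\epsilon+2kh\le3kh.
$$

For large $M$, we have $k\epsilon=o(1)$, $(kh)^2\ge1/M$ and $6\Lambda k^2h\le\frac14\ln M$. Therefore

$$
\chi(8\epsilon)=\tfrac9{64}e^{16\Lambda k\epsilon}<1,\qquad \chi(3kh)\le M^{-4/3+1+1/4}<1.
$$

Since $\chi$ is convex, it is below one on the whole interval. Applying (10) to both $y$ and $z$ yields $\pi_z(s)<\pi_y(s)<\pi_z(s)$, a contradiction.

The sets $A_y$ are thus disjoint, so $k|Y|/2\le K(M+1)^d$. It follows that $\epsilon=\Omega(M^{-1}(k/K)^{1/d})$. Together with $\epsilon=\Omega(1/M)$, this proves the theorem. □

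## VI. Conclusion

We have determined the optimal accuracy of discretized LA for proportional polling, as a function of resolution and memory, for every fixed number of actions from four upward. The square-root relation between step size and error is not a limit of discretized learning, even when the polling vector is the only state.

The construction is not a tuned practical scheme. It uses the bounds $a$ and $L$, and its constants and the degree of its polynomial running time are large. For three actions, a factor $\ln^3M$ remains between the bounds, and the upper bound requires a constant amount of auxiliary memory. Closing these gaps and finding simple update rules that attain (1) remain open.

## Appendix A
## Locating one coordinate

Although $w_i^*$ depends on all $n$ unknown functions, it can be located with load nearly quadratic in the inverse accuracy. The program holds only residues across recursive calls, and it recomputes the leading digits whenever it needs them.

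**Lemma 3.** *There are constants $C,V$, both powers of two, such that for each action $i$ and each $k\ge0$ with $VC^k\le m$ there is a program $\mathrm{LOCATE}_k(i)$ of load $O(k^5C^{2k})$ with outputs in $[-1,1]$. At a good centre, if no answer is wrong, its output is within $C^{-k}$ of $w_i^*$.*

*Proof.* Take $V\ge336nB^2$. We choose $C\ge2$ at the end, and constants may depend on it unless stated otherwise. The program $\mathrm{LOCATE}_0$ returns 0. For $k\ge1$, put

$$
\eta=C^{1-k},\qquad\delta=C^{-k},\qquad\sigma=\delta/V=2^{-\ell},\qquad\omega=16B\eta.
$$

*a) Measuring:* Suppose that the quantity $Z$ of a test lies in $[-r,r]$, where $r\ge\tau$. Test the thresholds in $\tau\mathbb Z\cap[-r,r]$ in increasing order. Return the first that answers low, or the last if none does. This uses $O(r/\tau)$ tests and gives a multiple of $\tau$ within $2\tau$ of $Z$.

*b) Reading a function value:* Let $I_j(u)$ be the dyadic interval of length $2^{-j}$ containing $u$. Put $j_0=\lceil\log_2\ell\rceil$ and $g_0=G_1(I_{j_0}(0))$. The number $g_0$ is unknown but fixed. A register *represents* the real number $\mu$ if $\mu-g_0\in\sigma\mathbb Z$ and the register contains $\mu-g_0$ modulo $\omega$. Such a register has $16BVC$ values.

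The routine $\mathrm{READ}(i,u)$ accepts $u\in\sigma\mathbb Z\cap[-U,U)$ and uses the identity

$$
G_i(I_\ell(u))-g_0=\sum_{j=j_0+1}^{\ell}\big[G_i(I_j(u))-G_i(I_{j-1}(u))\big]+\big[G_i(I_{j_0}(u))-g_0\big].
$$

It measures the terms in the order $j=\ell,\dots,j_0+1$, followed by the last term, with tolerance $\tau=\sigma/\ell$. These tests satisfy (4). The results are summed modulo $\omega$. While measuring term $j$, the routine remembers only $I_j(u)$ about its input. Finally it rounds the sum down to a multiple of $\sigma$.

The measurements contribute an error of at most $2\sigma$, the rounding at most $\sigma$, and the averaging over $I_\ell(u)$ at most $B\sigma$. The result therefore represents a number within $4B\sigma$ of $G_i(u)$.

We count the load over all inputs together. The running sum has $O(\ell)$ values. For each of these and each $I_j(u)$, term $j$ uses $O(2^{-j}/\tau)$ tests, each of load $O(2^j/\tau)$ and supported on $I_{j-1}(u)$. A point lies in this support for only two choices of $I_j(u)$, so term $j$ has load $O(\ell\tau^{-2})$.

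The last term is at most $16B^2$ in absolute value. It involves $O(\ell)$ intervals, $O(\ell)$ values of the sum and $O(1/\tau)$ thresholds, and each of its tests has load $O(\ell/\tau)$. In total, READ has load $O(\ell^3\tau^{-2})=O(\ell^5\sigma^{-2})$.

*c) Anchors:* An *anchor* for $i$ is the output of $\mathrm{LOCATE}_{k-1}(i)$ rounded to the nearest multiple of $\eta$. It lies in $[-1,1]$ and within $3\eta/2$ of $w_i^*$. Two anchors differ by at most $3\eta$. Hence an anchor $u_0$ can be recovered from any later anchor and the *tag* $u_0/\eta$ modulo 7. By (3), $\mathrm{READ}(i,u_0)$ represents a number of absolute value at most $3B\eta/2+4B\sigma\le2B\eta$.

*d) Inverting a function:* The routine $\mathrm{INVERT}(i)$ consumes a register representing $\mu$, where $|\mu|\le3B\eta$.

1) Holding the register, obtain an anchor $u_0$ for $i$.
2) Keep its tag and run $\mathrm{READ}(i,u_0)$, whose result represents some $\mu_0$. Subtract this result from the register. Since $|\mu-\mu_0|\le5B\eta<\omega/2$, the register now determines $\nu=\mu-\mu_0$.
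3) Holding only $\nu$ and the tag, obtain another anchor and recover $u_0$.
4) For each $u\in\sigma\mathbb Z$ with $|u-u_0|\le5B\eta$, measure $G_i(I_\ell(u))-G_i(I_\ell(u_0))$ with tolerance $\sigma$ and $r=5B^2\eta$. Return the $u$ whose measurement is closest to $\nu$.

All these intervals lie in $[-U,U)$. Each measurement minus $\nu$ is within $2\sigma+2B\sigma+4B\sigma\le8B\sigma$ of $G_i(u)-\mu$. Since $|G_i^{-1}(\mu)-u_0|\le3B\eta+3\eta/2$, some candidate has $|G_i(u)-\mu|\le B\sigma$. The returned point therefore satisfies

$$
|u-G_i^{-1}(\mu)|\le|G_i(u)-\mu|\le17B\sigma. \tag{11}
$$

Running $\mathrm{READ}(i,u)$ afterwards restores a register that represents a number within $21B\sigma$ of $\mu$.

In step 4, the tests for a given $u_0$ are supported within $6B\eta$ of $u_0$. Each point is thus covered by $O(1)$ tests, and this step has load $O(\sigma^{-2})$.

*e) Balancing the actions:* The program $\mathrm{LOCATE}_k(i)$ starts by reading an anchor for action 1. Its register then represents some $\mu$ with $|\mu|\le\rho$, where $\rho=2B\eta$.

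While $\rho>\delta/2$, it performs the following *sweep*, with $\gamma=\rho/(4B)$. For $j=1,\dots,n$, it obtains $u_j$ from $\mathrm{INVERT}(j)$ and adds the multiple of $\gamma$ nearest to $u_j$ to a total $\Sigma$, initially zero. It then restores the register by $\mathrm{READ}(j,u_j)$. The total is held modulo $4n\rho$, so it takes $16nB$ values.

Let $\mu$ be the number represented at the start of the sweep. During the sweep, the represented number drifts by at most $\xi=21nB\sigma\le\gamma/2$. In particular, the condition for INVERT continues to hold. By (11), each rounded $u_j$ is within $\xi+\gamma/2\le\gamma$ of $G_j^{-1}(\mu)$. By (3) and the bounds on the difference quotients,

$$
\frac1n\sum_jG_j^{-1}(\mu)=q\mu\quad\text{for some }q\in[1/B,1].
$$

Thus $|\Sigma/n-q\mu|\le\gamma$. It follows that $|\Sigma|<2n\rho$, so the residue determines $\Sigma$.

The program subtracts $\Sigma/n$, rounded to the nearest multiple of $\sigma$, from the register. The new represented number has absolute value at most

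$$
(1-1/B)\rho+\gamma+\xi+\sigma/2\le\big(1-\tfrac1{2B}\big)\rho.
$$

The right-hand side becomes the new $\rho$. After at most $\lceil2B\ln(4BC)\rceil$ sweeps, $\rho\le\delta/2$. The program then runs $\mathrm{INVERT}(i)$ and clips the result to $[-1,1]$. By (11), its error is at most $\delta/2+17B\sigma\le\delta$.

*f) The load:* Let $W_k$ be the largest load of $\mathrm{LOCATE}_k(i)$ over $i$. During a recursive call, the program holds one register with $16BVC$ values, the sweep number, the action index, its position within INVERT, a tag and the running total. These take at most $C_2C\ln C$ values, where $C_2$ does not depend on $C$ or $k$. The remaining tests form $O(1)$ copies of READ and of step 4 of INVERT. Therefore

$$
W_k\le C_2C\ln C\cdot W_{k-1}+C_3k^5C^{2k},\qquad W_0=0.
$$

Choose $C$ with $C_2\ln C\le C/2$. Induction gives $W_k\le2C_3k^5C^{2k}$. □

## Appendix B
## Removing the auxiliary memory

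Let $n\ge4$ and $K<K_1$. Since $\phi(M,K)=\Theta(\phi(M,1))$, it suffices to treat $K=1$.

The construction of Section IV is unaffected by translating the grid, and it does not need the reciprocal of the grid unit to be an integer. Apply it with $K'=1$ to a subgrid of $\Delta_M$ with unit $b/M$, where the constant integer $b$ is chosen below. The resulting automaton has at most $K_1$ states per point, and $K_1$ does not depend on $b$. We encode these states by positions in the finer grid.

Identify the subgrid with a subset of $\mathbb Z^d$ through its first $d$ coordinates. Form the periodic directed graph with $K_1$ vertices at each point of $\mathbb Z^d$ and an arc for every transition allowed to a discretized automaton.

Our automaton uses a poll only to learn which action, if any, was rewarded. This gives $n+1$ outcomes. Replace each vertex by a *polling vertex* with one incoming arc and $n+1$ outgoing arcs. Feed the incoming arc by a binary tree that merges the old incoming transitions. Follow each outgoing arc by a binary tree that makes the remaining random choices, ignoring the responses. The new graph is periodic and has degree at most $n+2\le2d$.

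Draw this graph periodically in $\mathbb R^d$. Place its vertices at distinct rational points, with the polling vertex of each search state at its original integer point. Draw the arcs as polygonal lines that meet each vertex along distinct coordinate half-axes.

There are finitely many arcs up to translation, and $d\ge3$. Putting their intermediate corners in general position therefore makes them simple and disjoint except at common end vertices. Outside small neighbourhoods of the vertices, distinct arcs are then a positive distance apart. For a suitable constant $b$, they can be replaced by internally disjoint paths of $b^{-1}\mathbb Z^d$. The steps of these paths are the permitted moves $\pm(e_s-e_n)/M$.

This gives an $(M,1)$-automaton. Each original transition takes between one and $O(1)$ polls, during which the polling vector is within $O(1/M)$ of its original value. The search walk has exactly its original transition probabilities.

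On the rails, the displacement multiplies each upward and downward probability by $e^{O(1/M)}$. It therefore changes $S_k$ in (8) by $O(Qm/M)=O(QR)$. With $K'=1$, condition (6) gives $2^J=O(m^{1-1/d})$, so every test has $Q=O(J2^J)=o(m)$. The change in $S_k$ is thus $o(mR)=o(\ln M)$.

Consequently, the failure probability in Proposition 3 is at most $M^{-3+o(1)}$, and the expected running time is still polynomial. The cycle argument of Theorem 1 applies to the simulated transitions. The displacements add $O(1/M)$ to the error, and the bounded delays multiply it by at most a constant. This completes the proof of Theorem 1. □
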